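# When Oversampling Helps the Noisy Power Method: Sharp Thresholds for a Conjecture of Hardt and Price

Claude

*Autonomous unpublished manuscript*

### Abstract

Randomized subspace iteration is usually run with more columns $p$ than the target rank $k$, because its convergence is then governed by the wide gap $\sigma_k-\sigma_{p+1}$. Hardt and Price conjectured in 2014 that the same gap governs its tolerance to noise. In their conjecture, noise of norm proportional to $\varepsilon(\sigma_k-\sigma_{p+1})$, with a small component in the target subspace, leaves a subspace error of at most $\varepsilon$. We disprove this with noise that has no component in the target subspace, and we determine when the conjectured guarantee does hold. In large dimension $d$, against adaptive noise and with $p\ge 2k$, it holds exactly when $\varepsilon\lesssim 1/\sqrt{pd}$. Against matrix perturbations that are independent of the random start, it holds exactly when $\varepsilon\lesssim\max\{1/(p-k+1),\,1/\sqrt{\log d}\}$. Against Gaussian noise it holds for every $\varepsilon\le 1/2$, with an error bound better than the conjectured one. The upper bounds apply a classical rangefinder estimate to a product of perturbed matrices.

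## 1 Introduction

Leading eigenspaces of large matrices are often computed from inexact matrix-vector products. The errors may come from subsampling a data stream, from limited communication, or from noise added for privacy. The noisy power method of Hardt and Price [11] is a common model for these settings.

Given a symmetric $A\in\mathbb R^{d\times d}$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, the method starts from a random orthonormal $X_0\in\mathbb R^{d\times p}$. It obtains $X_t$ by orthonormalizing $AX_{t-1}+G_t$, where $G_t$ is the noise. If $U_k$ holds the $k$ leading eigenvectors, the error after $t$ steps is
$$\theta_t=\|(I-X_tX_t^\top)U_k\|.$$

Hardt and Price proved that the method reaches error $\varepsilon$ when $\|G_t\|\le\varepsilon(\sigma_k-\sigma_{k+1})/5$ and $U_k^\top G_t$ is suitably small. The consecutive gap in this condition can be tiny or zero. They conjectured that oversampling removes the dependence on it.

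**Conjecture** ([11, Conjecture 1.5]). *Let $p>k$, and suppose that every step satisfies*
$$100\,\|G_t\|\le\varepsilon(\sigma_k-\sigma_{p+1}),\qquad 100\,\|U_k^\top G_t\|\le\frac{\sqrt p-\sqrt{k-1}}{\sqrt d}.\tag{1.1}$$
*Then, with high probability, $\theta_L\le\varepsilon$ after $L=O\big(\frac{\sigma_k}{\sigma_k-\sigma_{p+1}}\log\frac d\varepsilon\big)$ steps.*

We settle this conjecture. The answer depends on how much the noise knows about the random start.

### 1.1 Our Contributions

**A disproof, and the range where the conjecture holds.** The table summarizes our results for $\varepsilon\le1/2$ and a fixed failure probability. The noise models are defined in Section 2.2.

| Noise | The guarantee holds if | The guarantee fails if |
|---|---|---|
| Adaptive (Theorems 3, 4) | $\varepsilon\lesssim\frac1{\sqrt{pd}}$ | $\varepsilon\gtrsim\frac1{\sqrt{pd}}$, with $p\ge2k$ and $d\gtrsim p$ |
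| Oblivious (Theorems 5, 6) | $\varepsilon\lesssim\max\big\{\frac1{p-k+1},\frac1{\sqrt{\log d}}\big\}$ | $\varepsilon\gtrsim\max\big\{\frac1{p-k+1},\frac1{\sqrt{\log(d/p)}}\big\}$ |
| Gaussian (Theorem 7) | $d\gtrsim(p+\log L)\log(d/\varepsilon)$ | |

The two oblivious bounds match when $d\ge p^2$. All our counterexamples have $U_k^\top G_t=0$, and they survive any change of the constant $100$. Thus no strengthening of the second condition in (1.1) repairs the conjecture. In the ranges where the guarantee holds, that condition need not be assumed.

**A better bound for Gaussian noise.** Let $g=\sigma_k-\sigma_{p+1}$. For noise entries of variance $\nu^2$, the conjecture predicts an error of order $\nu\sqrt d/g$. We prove a bound of order
$$\frac{\nu\sqrt d}{\sqrt{\sigma_kg}}+\frac{\nu\sqrt{k+\log L}}{g}.$$
The term that depends on the dimension is smaller by the factor $\sqrt{g/\sigma_k}$.

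### 1.2 Related Work

Without noise, the benefits of oversampling are well understood [9, 10]. Our upper bounds take the viewpoint of the *space-agnostic* analysis in Chapter 3 of Dong's thesis [6], which is joint work with Martinsson and Nakatsukasa. It splits the Gaussian start into independent leading and trailing blocks and keeps the singular values attached to each block. This gives matching upper and lower bounds on the canonical angles that do not involve the singular vectors.

That work assumes exact products. We consider a product of perturbed matrices, whose singular vectors are unknown. For upper bounds, it is enough to control the singular values of the product. For the oblivious lower bound, we use the fact that a flat trailing block hides any direction whose relative weight is much less than $\sqrt{d/p}$.

The closest result on the conjecture is due to Balcan, Du, Wang and Yu [3]. For $k\le q\le p$ they obtain the gap $\sigma_k-\sigma_{q+1}$ under the stronger hypothesis
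$$\|U_q^\top G_t\|\lesssim\varepsilon(\sigma_k-\sigma_{q+1})\frac{\sqrt p-\sqrt{q-1}}{\sqrt d},$$
with $\varepsilon$ at most of order $1/\log d$. More recent work treats momentum [1], sketched products [4], and single-vector private PCA [8]. Hardt and Price also pose a separate gap-free conjecture about low-rank approximation error, which is not our subject.

Two further ideas are borrowed. Viewing a product of random updates as a single power step on an independent start comes from analyses of Oja's algorithm [2, 12, 14], where the perturbations have mean zero. Invariant cones are a standard tool for Lyapunov exponents [15]. We need cones that move slowly through a spectrum that may have no usable gap.

Section 2 fixes the setting, and Section 3 proves one bound from which all the positive results follow. Sections 4–6 treat the three noise models. Technical lemmas are in Appendix A.

## 2 Problem Setup

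### 2.1 Notation

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $A$, ordered so that $\|Au_j\|=\sigma_j$, and let $U_j=[u_1,\dots,u_j]$. For any matrix $B$, we write $\sigma_j(B)$ for its $j$-th singular value, taken to be zero beyond its rank. Norms are Euclidean or spectral. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

Throughout, $1\le k\le p<d$, $0<\varepsilon\le1/2$, and $\tau\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Noisy Power Method and Noise Models

**Algorithm 1** (Noisy power method [11]).

1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times p}$, and let $X_0$ be an orthonormal basis of its range.
2. For $t=1,\dots,L$, form $Y_t=AX_{t-1}+G_t$ and a QR factorization $Y_t=X_tR_t$.

We write $P_t=X_tX_t^\top$ and distinguish three kinds of noise.

- **Adaptive noise.** The matrix $G_t$ may depend arbitrarily on $X_0,\dots,X_{t-1}$. This is the model of [11].
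- **Oblivious noise.** Here $G_t=E_tX_{t-1}$, where the sequence $E_1,\dots,E_L\in\mathbb R^{d\times d}$ is independent of $\Omega$. The noise level is measured by $\|E_t\|$. The $E_t$ need not be symmetric, centered, or mutually independent. Replacing $A$ by a sample covariance at each step is an example.
- **Gaussian noise.** The entries of $G_t$ are independent $\mathcal N(0,\nu^2)$ variables, independent of the past, with $\nu>0$.

### 2.3 Canonical Angles and Backward Orbits

The error $\theta_t$ is the sine of the largest canonical angle between $U_k$ and $X_t$. Equivalently, it is the largest value of $\|U_k^\top v\|$ over unit vectors $v\perp X_t$. We study such vectors backward in time.

Suppose that $G_t=E_tX_{t-1}$. A *backward orbit* is a sequence of vectors satisfying
$$v_{t-1}=(A+E_t)^\top v_t.$$
Since $v_t^\top Y_t=v_{t-1}^\top X_{t-1}$, every backward orbit has the property
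$$v_t\perp X_t\quad\Longrightarrow\quad v_{t-1}\perp X_{t-1}.\tag{2.1}$$
This holds even when $Y_t$ is rank deficient.

## 3 Space-agnostic Bounds under Noise

We treat the three models together by letting the noise know a subspace $\operatorname{range}(W)$ that contains the start. It does not know where the start lies within that subspace. Adaptive noise corresponds to $W=X_0$, and oblivious noise to $W=I$. Gaussian noise will use an intermediate dimension.

**Theorem 1.** *Let $k\le q\le p\le w\le d$ and $g=\sigma_k-\sigma_{q+1}>0$. Fix $W\in\mathbb R^{d\times w}$ with orthonormal columns, and numbers*
$$0<\delta\le\sigma_q(U_q^\top W),\qquad\Lambda\ge\log\frac{\tau d}{\delta\varepsilon}.$$
*Set*
$$T=\lceil64\Lambda\sigma_k/g\rceil,\qquad L=2T.\tag{3.1}$$
*Fix $E_1,\dots,E_L$ with $\|E_t\|\le\gamma$ and $\|U_q^\top E_t\|\le\beta$. Assume that*
$$\gamma\le g/100,\qquad\beta\le\delta g/128,\tag{3.2}$$
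*and that at least one of the following holds:*
$$\text{(a)}\quad\beta\le\frac g{65\sqrt\Lambda},\qquad\qquad\text{(b)}\quad\gamma\le\frac g{32(q-k+1)}.\tag{3.3}$$
*Let $\Theta\in\mathbb R^{w\times p}$ be standard Gaussian. With probability at least $1-1/\tau$, every run with $\operatorname{range}(X_0)=\operatorname{range}(W\Theta)$ and $G_t=E_tX_{t-1}$ satisfies*
$$\|A(I-P_t)\|^2\le\sigma_k^2-\tfrac38\sigma_kg\qquad(T\le t\le L)\tag{3.4}$$
*and*
$$\theta_L\le\frac\varepsilon2+\frac{6\gamma}g.\tag{3.5}$$

For the proof, scale so that $\sigma_k=1$. We may assume $\sigma_q>\sigma_{q+1}$, because decreasing $q$ through equal singular values preserves all hypotheses. Put
$$a=\sigma_{q+1}^2,\qquad\Delta=1-a\ge g,\qquad\Pi=I-U_qU_q^\top.$$
For every vector $v$,
$$\|E_t^\top v\|\le\min\big\{\gamma\|v\|,\ \beta\|v\|+\gamma\|\Pi v\|\big\}.\tag{3.6}$$

For $v\ne0$, let $\rho(v)=\|Av\|^2/\|v\|^2$. Define the *level* $\ell(v)$ as $(\rho(v)-a)/\Delta$ truncated to $[0,1]$, and set $\ell(0)=0$. Vectors in the trailing eigenspace $\operatorname{range}(\Pi)$ have level $0$. Nonzero vectors in $\operatorname{range}(U_k)$ have level $1$.

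Without noise, the level cannot decrease as an orbit is followed backward. The next lemma says that noise lowers it only slightly.

**Lemma 2.** *Under the hypotheses of Theorem 1, every backward orbit satisfies $\ell(v_s)\ge\ell(v_t)-\frac18$ for $0\le s\le t\le L$.*

The proof is in Appendix A. Its main point is that the loss per step is of order $\beta^2$. Crossing the gap therefore takes about $g/\beta^2$ steps, whereas the random start needs about $\Lambda/g$ steps to take effect. Condition (3.3)(a) compares these two times.

*Proof of Theorem 1.* Let $M=(A+E_T)\cdots(A+E_1)$, so that $v_0=M^\top v_T$ along every backward orbit. Define
$$\alpha_-=\sqrt{a+\Delta/8}+\gamma,\qquad\alpha_+=\sqrt{a+3\Delta/8}-\gamma.$$
Both square roots are at most $1$. Hence $\alpha_+\le1$ and $\alpha_+-\alpha_-\ge\Delta/8-2\gamma\ge\Delta/16$. It follows that
$$\kappa:=(\alpha_-/\alpha_+)^T\le e^{-gT/16}\le e^{-4\Lambda}\le\frac{\delta}{16(\tau d)^4}.\tag{3.7}$$

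**Bounding the trailing singular values of $M$.** The vectors $v_T$ with $U_q^\top M^\top v_T=0$ form a subspace of codimension at most $q$. Their orbits have $\ell(v_0)=0$, so Lemma 2 gives $\ell(v_t)\le1/8$ for all $t\le T$. Thus $\|v_{t-1}\|\le\alpha_-\|v_t\|$ at each step. The min-max principle gives
$$\sigma_{q+1}(MW)\le\sigma_{q+1}(M)\le\alpha_-^T.$$

Apply Lemma A.2 to $MW$. With probability at least $1-1/\tau$, every unit vector $v\perp\operatorname{range}(MW\Theta)$ satisfies
$$\|W^\top M^\top v\|\le4(\tau d)^3\alpha_-^T.\tag{3.8}$$
By (2.1), this includes every unit vector $v\perp X_T$. The rest of the proof takes place on this event.

**Bounding the residual.** Suppose that a unit vector $v_T\perp X_T$ has $\ell(v_T)\ge1/2$. By Lemma 2, its orbit has level at least $3/8$ throughout. Therefore $\|v_{t-1}\|\ge\alpha_+\|v_t\|$ at each step.

Let $\varphi_t=\|\Pi v_t\|/\|v_t\|$. By (3.6),
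$$\|\Pi v_{t-1}\|\le(\sigma_{q+1}+\gamma)\|\Pi v_t\|+\beta\|v_t\|,$$
so $\varphi_{t-1}\le(\alpha_-\varphi_t+\beta)/\alpha_+$. Iterating and using (3.2) and (3.7),
$$\varphi_0\le\kappa+\frac\beta{\alpha_+-\alpha_-}\le\frac\delta8+\frac{16\beta}\Delta\le\frac\delta4.$$

Thus $v_0$ lies close to $\operatorname{range}(U_q)$, where $W^\top$ is bounded below by $\delta\le1$. Consequently,
$$\|W^\top v_0\|\ge\big(\delta(1-\varphi_0)-\varphi_0\big)\|v_0\|\ge\frac\delta2\,\alpha_+^T.$$
Together with (3.8), this gives $\delta\le8(\tau d)^3\kappa$, which contradicts (3.7).

Hence all vectors orthogonal to $X_T$ have level below $1/2$. By (2.1) and Lemma 2, all vectors orthogonal to $X_t$ have level at most $5/8$ for $T\le t\le L$. This means that $\|A(I-P_t)\|^2\le1-3\Delta/8$, which proves (3.4).

**Bounding the canonical angles.** We have $AU_k=U_kD$ with $D$ diagonal and $\|D^{-1}\|\le1$. Also $(I-P_t)AX_{t-1}=-(I-P_t)G_t$. Therefore
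$$\theta_t\le\|(I-P_t)AU_k\|\le\big\|A(I-P_{t-1})U_k-G_tX_{t-1}^\top U_k\big\|.\tag{3.9}$$
For $T<t\le L$, (3.4) and (3.9) yield $\theta_t\le(1-3g/16)\theta_{t-1}+\gamma$. After $T$ such steps,
$$\theta_L\le e^{-12\Lambda}+\frac{16\gamma}{3g},$$
which implies (3.5). ∎

**Remark 1** (Comparison with existing bounds). For $W=X_0$, Theorem 1 is deterministic and applies to arbitrary noise. Indeed, set $E_t=G_tX_{t-1}^\top$. The range of $W\Theta$ almost surely equals that of $W$, so the conclusion does not depend on $\Theta$.

In this setting, the bound in [3] requires $\beta\lesssim\varepsilon\delta g$ and $\varepsilon\lesssim1/\log d$. Theorem 1 removes the factor $\varepsilon$ from the first requirement. Since one may take $\beta\le\gamma\le\varepsilon g/100$, it also relaxes the second to $\varepsilon\le1/\sqrt\Lambda$.

From now on we take $q=p$, so that $g=\sigma_k-\sigma_{p+1}$. In each positive result we assume $g>0$ and take $L$ from (3.1) with the stated $\Lambda$. In every case $L=O((\sigma_k/g)\log(\tau d/\varepsilon))$.

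## 4 Adaptive Noise

We first show that the conjectured guarantee holds at sufficiently high accuracy.

**Theorem 3.** *Let $\delta=1/(8\tau\sqrt{pd})$ and $\Lambda=\log(2d/(\delta\varepsilon))$. With probability at least $1-1/\tau-e^{-d/2}$ over $X_0$, every noise sequence with*
$$\|G_t\|\le\varepsilon g/100,\qquad\|U_p^\top G_t\|\le\delta g/128$$
*gives $\theta_L\le\varepsilon$. If $\varepsilon\le1/(11\tau\sqrt{pd})$, the first condition alone suffices.*

*Proof.* By Lemma A.1, with the stated probability we have
$$\sigma_p(U_p^\top\Omega)\ge\frac3{8\tau\sqrt p},\qquad\|\Omega\|\le3\sqrt d.$$
Then $\sigma_p(U_p^\top X_0)\ge\delta$.

Apply Theorem 1 as in Remark 1, with its confidence parameter equal to $2$. Take $\gamma=\varepsilon g/100$ and $\beta=\min\{\gamma,\delta g/128\}$. Only (3.3) remains to be checked.

Let $\mu=\min\{\delta,\varepsilon\}$. Since $2d\le\delta^{-2}$, we have $\Lambda\le4\log(1/\mu)$. Hence
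$$\beta^2\Lambda\le10^{-4}g^2\cdot4\mu^2\log(1/\mu)\le10^{-4}g^2,$$
and (3.3)(a) holds. The last assertion follows from $1/1100\le1/1024$. ∎

At lower accuracy, the noise can remove a direction from the iterate and keep it out forever.

**Theorem 4.** *In each of the following settings, for every $\omega>0$ there is adaptive noise with $U_k^\top G_t=0$ and $\theta_t\ge\omega/(1+\omega)$ for all $t\ge1$.*

*(i) Let $A$ be any positive definite matrix. With probability at least $1-1/\tau$, the noise satisfies*
$$\|G_1\|\le(1+\omega)\sigma_k\sqrt{\tau p/d},\qquad\|G_t\|\le\omega(\sigma_k-\sigma_{k+1})\quad(t\ge2).$$

*(ii) Let $A=\operatorname{diag}(I_p,\frac12I_{d-p})$, with $p\ge2k$ and $d\ge100p$. Then $G_t=0$ for $t\ge2$, and with probability at least $0.9$,*
$$\|G_1\|\le C\left(\frac1{\sqrt{pd}}+\omega\sqrt{\frac pd}\right),$$
*where $C$ is an absolute constant.*

Part (i), with $\sigma_k=\sigma_{k+1}>\sigma_{p+1}$ and $d$ large, disproves the conjecture for every $p>k$. It also shows that oversampling cannot remove the consecutive gap once the noise is of order $\sigma_k\sqrt{p/d}$.

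Part (ii) locates the threshold. Take $\omega=4\varepsilon$, so that $\theta_t>\varepsilon$ for all $t\ge1$. For each $c>0$ there is a constant $K$ such that $\|G_1\|\le c\varepsilon g$ whenever $d\ge Kp$ and $\varepsilon\ge K/\sqrt{pd}$.

*Proof.* For (i), let $v=\omega u_k+u_{k+1}$ and
$$G_t=-u_{k+1}v^\top AX_{t-1}.$$
Then $U_k^\top G_t=0$ and $v^\top Y_t=0$.

In the eigenbasis, the noise changes only row $k+1$. The other rows of $Y_t$ are those of $A^t\Omega$, up to an invertible right factor. So $Y_t$ has full column rank almost surely, and $v\perp X_t$ for $t\ge1$. This gives
$$\theta_t\ge\frac{u_k^\top v}{\|v\|}\ge\frac\omega{1+\omega}.$$

For $t\ge2$,
$$v^\top AX_{t-1}=(Av-\sigma_{k+1}v)^\top X_{t-1}=\omega(\sigma_k-\sigma_{k+1})u_k^\top X_{t-1},$$
which bounds $G_t$. Finally, $\mathbb E\|G_1\|^2=(p/d)\|Av\|^2$, and Markov's inequality bounds $G_1$.

For (ii), let $z$ be a unit vector in $\operatorname{range}(U_p)$ minimizing $\|X_0^\top z\|$, with its sign chosen so that $u_k^\top z\ge0$. Set
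$$y=(I-U_kU_k^\top)z,\qquad v=z+\omega u_k,\qquad G_1=-\frac{y\,v^\top X_0}{\|y\|^2}.$$
Since $Av=v$ and $v^\top y=\|y\|^2$, we get $v^\top Y_1=0$. The last $d-p$ rows receive no noise and ensure full column rank. Thus $v\perp X_1$, and exact iteration preserves this orthogonality. As before, $\theta_t\ge\omega/(1+\omega)$.

It remains to bound
$$\|G_1\|\le\frac{\|X_0^\top z\|+\omega\|X_0^\top u_k\|}{\|y\|}.$$
Each of the following holds with probability at least $0.97$, with absolute implied constants.

- By Lemma A.1, $\|X_0^\top z\|\le\sigma_p(U_p^\top\Omega)/\sigma_p(\Omega)\lesssim1/\sqrt{pd}$.
- By Markov's inequality, $\|X_0^\top u_k\|\lesssim\sqrt{p/d}$.
- By rotation invariance, the line through $z$ is uniform in $\operatorname{range}(U_p)$. The vector $y$ retains at least half of its coordinates, so $\|y\|\gtrsim1$.

A union bound completes the proof. ∎

## 5 Oblivious Noise

When the perturbations are independent of the start, the threshold depends only logarithmically on the dimension.

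**Theorem 5.** *Consider oblivious noise with $\|E_t\|\le\varepsilon g/100$, and let $\Lambda=\log(\tau d/\varepsilon)$. If*
$$\varepsilon\le\max\left\{\frac1{p-k+1},\ \frac1{\sqrt{\log(\tau d)}}\right\},$$
*then $\theta_L\le\varepsilon$ with probability at least $1-1/\tau$.*

*Proof.* Condition on the $E_t$. Apply Theorem 1 with $W=I$, $\delta=1$ and $\beta=\gamma=\varepsilon g/100$. Condition (3.2) holds because $\varepsilon\le1/2$.

If $\varepsilon\le1/(p-k+1)$, then (3.3)(b) holds. Otherwise
$$\varepsilon^2\Lambda\le1+\varepsilon^2\log(1/\varepsilon)\le2,$$
and (3.3)(a) holds. ∎

Both terms in the maximum are necessary. Given enough intermediate eigenvalues, a fixed sequence of small perturbations can carry a direction that the iterate has missed across the entire gap.

**Theorem 6.** *Let $0<g\le1/2$, let $1\le n\le p-k+1$ be an integer, and let $d\ge10^4pe^{12n^2}$. There is a positive definite $A$ with $\sigma_k=1$ and $\sigma_{p+1}=1-g$ that has the following property. For every $L\ge1$, there are deterministic matrices $E_1,\dots,E_L$ with*
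$$\|E_t\|\le4g/n,\qquad U_k^\top E_t=0,$$
*for which $\theta_L\ge3/4$ with probability at least $0.9$.*

To meet a noise budget $c\varepsilon g$, take $n=\lceil4/(c\varepsilon)\rceil$. This is admissible whenever
$$K\max\left\{\frac1{p-k+1},\ \frac1{\sqrt{\log(d/p)}}\right\}\le\varepsilon\le\frac12,$$
where $K$ depends only on $c$.

*Proof.* Put $h=g/n$. Let $A$ have eigenvalues
$$\sigma_1=\dots=\sigma_k=1,\qquad\sigma_{k+j}=1-jh\quad(1\le j\le n),$$
and $\sigma_i=1-g$ for $i>k+n$. Since $k+n\le p+1$, we have $\sigma_{p+1}=1-g$.

**Constructing an orbit.** Start at $x_0=\frac{\sqrt3}2u_k+\frac12u_{k+1}$. Follow the shortest arcs of the unit sphere through $u_{k+1},u_{k+2},\dots,u_{k+n}$, dividing each arc into pieces of length at most $h$. This produces unit vectors $x_0,\dots,x_N=u_{k+n}$, where
$$N\le n\lceil\pi/(2h)\rceil\le3n^2/g.$$

For $i<N$, the vectors $x_i$ and $x_{i+1}$ lie in a common plane $\operatorname{span}\{u_{k+j},u_{k+j+1}\}$. Set $\lambda_i=\sigma_{k+j}$ for that plane. For $i\ge N$, set $x_i=x_N$ and $\lambda_i=1-g$. Define
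$$e_i=\lambda_ix_{i+1}-Ax_i,\qquad y_i=(I-U_kU_k^\top)x_i.$$
Then $\|y_i\|\ge1/2$, and
$$\|e_i\|\le\|x_{i+1}-x_i\|+\|(\lambda_iI-A)x_i\|\le2h.$$

For $0\le i<L$, let
$$E_{L-i}=\frac{y_ie_i^\top}{\|y_i\|^2}.$$
These matrices have norm at most $4h$ and are annihilated by $U_k^\top$. They also satisfy $(A+E_{L-i})^\top x_i=\lambda_ix_{i+1}$.

With $M=(A+E_L)\cdots(A+E_1)$, we obtain $M^\top x_0=\lambda x_L$, where
$$\lambda=\prod_{i<L}\lambda_i\le(1-g)^{L-N}\le(1-g)^Le^{6n^2}.$$

**Comparing with the trailing block.** For $i>p+1$ we have $u_i^\top E_t=0$, and hence $u_i^\top M=(1-g)^Lu_i^\top$. Let $\Omega_2=[u_{p+2},\dots,u_d]^\top\Omega$.

By Lemma A.1 and Markov's inequality, with probability at least $0.9$,
$$\sigma_p(\Omega_2)\ge\sqrt d/2,\qquad\|\Omega^\top x_L\|\le\sqrt{20p}.$$
The same trailing rows show that every iterate has full column rank. Thus $\operatorname{range}(X_L)=\operatorname{range}(M\Omega)$, and
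$$\|P_Lx_0\|=\max_{z\ne0}\frac{|x_0^\top M\Omega z|}{\|M\Omega z\|}\le e^{6n^2}\frac{\|\Omega^\top x_L\|}{\sigma_p(\Omega_2)}\le\frac1{10}.$$
Therefore $\theta_L\ge x_0^\top(I-P_L)u_k\ge\frac{\sqrt3}2-\frac1{10}>\frac34$. ∎

## 6 Gaussian Noise

Gaussian noise can be represented as oblivious noise. It also has only a small component in the leading eigenspace, which rules out the motion used in Theorem 6. To use both facts, we embed the run in a wider one.

**Theorem 7.** *Let $\Lambda=\log(\tau d^2/\varepsilon)$ and $w=\lceil16p+32\log(4L\tau)\rceil$. Assume $d\ge w\Lambda$, and consider Gaussian noise with $\nu\sqrt d\le g/1600$. With probability at least $1-3/\tau$,*
$$\theta_L\le\frac\varepsilon2+\frac{6\nu\sqrt d}{\sqrt{\sigma_kg}}+\frac{12\nu\big(\sqrt k+\sqrt{\log(L\tau)}\big)}g.\tag{6.1}$$
*In particular, $\theta_L\le\varepsilon$ if $\nu\sqrt d\le\varepsilon g/800$.*

Since $\|G_t\|$ is of order $\nu\sqrt d$, the last assertion is the conjectured guarantee with a different absolute constant.

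*Proof.* Scale so that $\sigma_k=1$.

**Coupling with a wider run.** Draw the following independently:

- a standard Gaussian $\Gamma\in\mathbb R^{d\times w}$;
- a standard Gaussian $\Theta\in\mathbb R^{w\times p}$;
- matrices $H_1,\dots,H_L\in\mathbb R^{d\times d}$ with independent $\mathcal N(0,\nu^2)$ entries.

Let $W_0$ and $X_0$ be orthonormal bases for the ranges of $\Gamma$ and $W_0\Theta$. Obtain $W_t$ and $X_t$ by orthonormalizing $(A+H_t)W_{t-1}$ and $(A+H_t)X_{t-1}$.

The range of $X_0$ is uniformly distributed. Given the past, $G_t=H_tX_{t-1}$ has independent $\mathcal N(0,\nu^2)$ entries. So the subspaces $\operatorname{range}(X_t)$ have the same law as in Algorithm 1.

Each $A+H_t$ is almost surely invertible, so $\operatorname{range}(X_t)\subseteq\operatorname{range}(W_t)$. Consequently,
$$G_t=E_tX_{t-1},\qquad E_t:=H_tW_{t-1}W_{t-1}^\top.$$
The tuple $(W_0,E_1,\dots,E_L)$ is independent of $\Theta$.

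Apply Lemma A.1(i) with $s=\sqrt w/4$ to $\Gamma$, $U_p^\top\Gamma$, $H_tW_{t-1}$ and $U_p^\top H_tW_{t-1}$. Outside an event of probability at most $(2L+2)e^{-w/32}\le1/\tau$, we have for all $t$
$$\sigma_p(U_p^\top W_0)\ge\delta:=\tfrac16\sqrt{w/d},\qquad\|E_t\|\le\gamma:=3\nu\sqrt d,\qquad\|U_p^\top E_t\|\le\beta:=2\nu\sqrt w.$$

Here $\delta\ge1/d$, so $\Lambda$ is admissible in Theorem 1. Moreover, $\gamma\le g/100$ and
$$\beta\le\frac g{800}\sqrt{\frac wd}\le\min\left\{\frac{\delta g}{128},\ \frac g{65\sqrt\Lambda}\right\}.$$
Theorem 1 therefore gives (3.4), except on a further event of probability at most $1/\tau$.

**Averaging the noise.** In (3.9), write $F_t=A(I-P_{t-1})U_k$ and $C_t=X_{t-1}^\top U_k$. Both are determined before $G_t$ is drawn, both have rank at most $k$, and $\|C_t\|\le1$.

By rotation invariance, Lemma A.1(i), and a union bound, with probability at least $1-1/\tau$ we have for all $t\le L$
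$$\|F_t^\top G_tC_t\|\le\xi\|F_t\|,\qquad\xi:=\nu\big(2\sqrt k+\sqrt{2\log(L\tau)}\big).$$

For $t>T$, (3.4) gives $\|F_t\|^2\le(1-3g/8)\theta_{t-1}^2$. Expanding the square in (3.9),
$$\theta_t^2\le\left(1-\frac{3g}8\right)\theta_{t-1}^2+2\xi\theta_{t-1}+\gamma^2\le\left(1-\frac g4\right)\theta_{t-1}^2+\frac{8\xi^2}g+\gamma^2.$$
Hence
$$\theta_L^2\le e^{-16\Lambda}+\frac{32\xi^2}{g^2}+\frac{4\gamma^2}g.$$
Taking square roots proves (6.1). The last assertion follows from $g\le\sigma_k$ and $\sqrt k+\sqrt{\log(L\tau)}\le\sqrt d$. ∎

## 7 Discussion

The conjecture fails for two different reasons. Adaptive noise can erase a direction from the random start at a cost of order $1/\sqrt{pd}$. Oblivious noise can move a missing direction through the intermediate eigenvalues before that direction has time to grow. Theorem 1 shows that, below these two thresholds, oversampling provides the conjectured noise tolerance.

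Some cases are not covered. For $k<p<2k$, we locate the adaptive threshold only between orders $1/\sqrt{pd}$ and $\sqrt{p/d}$. The two oblivious bounds separate when $\log(d/p)\ll\log d$. The Gaussian theorem assumes that $d$ exceeds $p$ by a logarithmic factor and that the variance does not depend on the iterate. Finally, our upper bounds concern the prescribed number of steps (3.1), and we have not optimized the constants.

## Appendix A Technical Lemmas

**Lemma A.1** (Known Gaussian estimates). *Let $Z\in\mathbb R^{m\times n}$ be standard Gaussian, with $m\ge n$.*

*(i) [5, Theorem II.13] For $s>0$, each of the inequalities*
$$\|Z\|\le\sqrt m+\sqrt n+s,\qquad\sigma_n(Z)\ge\sqrt m-\sqrt n-s$$
*fails with probability at most $e^{-s^2/2}$.*

*(ii) [13] If $m=n$, then $\mathbb P\{\sigma_n(Z)\le s/\sqrt n\}\le2.35s$.*

*(iii) [7] If $m=n$, then $n\sigma_n(Z)^2$ converges in distribution as $n\to\infty$. In particular, there is an absolute constant $C$ such that $\mathbb P\{\sigma_n(Z)\le C/\sqrt n\}\ge0.99$ for all $n$.*

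The next estimate is a form of the rangefinder bound in [10, Theorem 9.1]. It is space-agnostic in the sense of [6], and it requires no oversampling.

**Lemma A.2.** *Fix $B\in\mathbb R^{d\times w}$ and $q\le p\le w\le d$. Let $\Theta\in\mathbb R^{w\times p}$ be standard Gaussian. With probability at least $1-1/\tau$, every unit vector $v\perp\operatorname{range}(B\Theta)$ satisfies*
$$\|B^\top v\|\le4(\tau d)^3\sigma_{q+1}(B).$$

*Proof.* Write a thin SVD $B=QSV^\top$ with $V\in\mathbb R^{w\times w}$. Split the first $q$ columns of $V^\top\Theta$ into a leading $q\times q$ block $\Theta_1$ and a trailing block $\Theta_2$. Both blocks are standard Gaussian.

Split $y=SQ^\top v$ into $y_1,y_2$ in the same way. Then $\|y_2\|\le\sigma_{q+1}(B)$ and $\Theta_1^\top y_1+\Theta_2^\top y_2=0$. Therefore
$$\|B^\top v\|=\|y\|\le\big(1+\|\Theta_1^{-1}\|\,\|\Theta_2\|\big)\sigma_{q+1}(B).$$

The norm of the $i$-th column of $\Theta_1^{-1}$ is the reciprocal of the distance from row $i$ of $\Theta_1$ to the span of the other rows. That distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\|\Theta_1^{-1}\|\le2\tau q^{3/2}$, except with probability $1/(2\tau)$.

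Markov's inequality for the squared Frobenius norm gives $\|\Theta_2\|\le d\sqrt{2\tau}$, except with probability $1/(2\tau)$. The claim follows. ∎

**Lemma A.3.** *Let $m>0$, and let $b_j=\sigma_j^2+\eta_j>0$ for real numbers $\eta_j$. Put $B=\sum_jb_ju_ju_j^\top$. If $v'=Av+e$, then*
$$\frac1m\,v'^\top(B-mI)v'\ge v^\top(B-mI)v+\sum_j\frac{\eta_j(m-b_j)}{b_j}(u_j^\top v)^2-\|e\|^2.$$

*Proof.* Fix $j$, and write $x=u_j^\top Av$ and $y=u_j^\top v'$. Completing the square in $y$ gives
$$(b_j-m)y^2+m(y-x)^2=b_jy^2-2mxy+mx^2\ge m\left(1-\frac m{b_j}\right)x^2.$$
Now $x^2=(b_j-\eta_j)(u_j^\top v)^2$, and
$$(b_j-\eta_j)\left(1-\frac m{b_j}\right)=b_j-m+\frac{\eta_j(m-b_j)}{b_j}.$$
Sum over $j$ and divide by $m$. ∎

*Proof of Lemma 2.* There is nothing to prove unless $\ell(v_t)>1/8$. In that case set $m_t=a+\Delta\ell(v_t)$, so that
$$a+\Delta/8<m_t\le\min\{1,\rho(v_t)\}.$$
It suffices to show that $v_s\ne0$ and $\rho(v_s)\ge m_t-\Delta/8$ for all $s\le t$.

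**Under (3.3)(a).** Let $\eta=\Delta/32$, so that $\eta^2\ge2\gamma^2$. Define $B$ as in Lemma A.3, with $\eta_j=0$ for $j\le q$ and $\eta_j=\eta$ for $j>q$. All the $b_j$ are positive because $\sigma_q>0$.

Put $m_s=m_t-2(t-s)\beta^2$. Since $L\le130\Lambda/g$, we have $L\beta^2\le\Delta/32$. Hence
$$m_s\ge m_t-2\eta\ge a+2\eta.$$
For $j>q$, we have $b_j\le a+\eta\le1$, and so
$$\frac{\eta_j(m_s-b_j)}{b_j}\ge\eta^2\ge2\gamma^2.$$

By (3.6), $\|E_s^\top v_s\|^2\le2\beta^2\|v_s\|^2+2\gamma^2\|\Pi v_s\|^2$. Lemma A.3 with $m=m_{s-1}$ therefore gives
$$v_{s-1}^\top(B-m_{s-1}I)v_{s-1}\ge m_{s-1}\,v_s^\top(B-m_sI)v_s.$$
The form $v_s^\top(B-m_sI)v_s$ is nonnegative at $s=t$, because $B\succeq A^2$. It is thus nonnegative for all $s\le t$.

Since $B\preceq A^2+\eta I$, we conclude that $\|Av_s\|^2\ge(m_t-3\eta)\|v_s\|^2$.

**Under (3.3)(b).** Let $\eta=\Delta/(32(q-k+1))$, so that $\eta\ge\gamma$. The interval $(m_t-\Delta/8,m_t)$ lies in $(a,1)$ and contains at most $q-k$ of the numbers $\sigma_j^2$. It therefore has a subinterval $(m-2\eta,m+2\eta)$ that contains none of them.

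Set $\eta_j=\eta$ if $\sigma_j^2<m$, and $\eta_j=-\eta$ otherwise. In the first case $0<b_j\le m-\eta$. In the second case $b_j\ge m+\eta$. Since $m+\eta\le1$, in both cases
$$\frac{\eta_j(m-b_j)}{b_j}\ge\eta^2\ge\gamma^2.$$

By Lemma A.3 and (3.6), the cone $\{v:v^\top(B-mI)v\ge0\}$ is preserved along the backward orbit. It contains $v_t$, because $\rho(v_t)\ge m+2\eta$. Hence
$$\|Av_s\|^2\ge(m-\eta)\|v_s\|^2\ge(m_t-\Delta/8+\eta)\|v_s\|^2.$$

**Conclusion.** In both cases we have shown that $\|Av_s\|^2\ge r\|v_s\|^2$ for all $s\le t$, with $r=m_t-\Delta/8+\eta$. Since $r>\eta>\gamma^2$, the inequality $\|v_{s-1}\|\ge(\sqrt r-\gamma)\|v_s\|$ shows that no $v_s$ vanishes. Thus $\rho(v_s)\ge r\ge m_t-\Delta/8$, as required. ∎
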